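# Asymptotically minimax variational flows via annealed MCMC kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

MixFlows turn MCMC kernels into variational approximations with exact densities and convergence guarantees, but they can require a number of components exponential in the dimension. We replace the mixture by one untrained bijection, which applies $T$ measure-preserving MCMC maps with frozen randomness along an annealing path. For Metropolis kernels with a fixed proposal, on an absolutely continuous path with continuous densities and fixed support, irreducibility suffices for asymptotic exactness. If the path has Fisher–Rao speed at most $\Lambda$ and the kernels have $L^2$ contraction coefficient at most $(\tau-1)/(\tau+1)$, the expected Hellinger affinity to the target is at least $\exp\{-(1+o(1))\tau\Lambda^2/(8T)\}$ as $T/(\tau\Lambda)\to\infty$. Our main result is that, as $\Lambda\to\infty$, this exponent is minimax optimal in a query model, including its constant. The lower bound covers every approximation that is always normalized and whose density is evaluated with $T$ queries, even after any prescribed finite number of training queries. We also obtain an untrained bijection of $\mathbb R^d$ with an exact density that approximates any well-conditioned log-concave target with known mode using $O(d^2)$ evaluations at fixed accuracy. All results assume exact real arithmetic.

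## 1 Introduction

Variational inference replaces a target $\pi=\gamma/Z$ by a distribution that can be both sampled and evaluated [1]. Access to the density provides evidence bounds and importance weights. Expressive families such as normalizing flows [2] must be trained, however, and little is usually known about the outcome. Markov chain Monte Carlo (MCMC) needs no training and has a quantitative convergence theory, but the density of its output is unavailable.

MixFlows [3] were designed to combine these advantages. Building on [4, 5], Xu and Campbell [6] represented involutive MCMC kernels by invertible, measure-preserving iterated random functions (IRFs). They proved that mixtures of the resulting pushforwards converge whenever the kernel is irreducible. This leaves open how much an accurate, exactly normalized density must cost. Mixtures can be very expensive: a $\pi$-preserving bijection brings no distribution closer to $\pi$, so all progress comes from averaging. Exponentially many components can be needed even when the kernel mixes in one step (Proposition 1).

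Annealed importance sampling (AIS) [7, 8] removes a similar obstacle for importance weights. Neal proposed an annealed Hamiltonian map [9], and suggested combining annealing with his volume-preserving MCMC maps as future work [4]. The efficiency of AIS is associated with thermodynamic length [10], and central limit theorems make this precise [11, 12]. The closest of these, by Patel, Campbell and Bouchard-Côté [12], also gives an $O(1/T)$ mean squared error. It assumes weighted regularity, local stationarity and geometric mixing. Finite-time bounds in terms of a transport action are known for Langevin AIS [13] and for the output law of finite-state annealing [14].

These results do not determine whether a trained variational family could do better. Neither do lower bounds for estimating $Z$ [15–17], which count all queries. Training is paid for once, and sufficient training determines $Z$ to any desired accuracy. The remaining question concerns the cost of each later density evaluation.

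In this work we determine that cost, to first order, in a model with query access to an annealing path and its kernels. Our contributions are as follows.

1. We analyze the *annealed IRF flow*, a single bijection on a state space that does not grow with $T$. Under mild conditions on the path, irreducibility makes it asymptotically exact (Theorem 4).
2. We bound its error at finite $T$ using only the speed of the path and the spectral gap of the kernels (Theorem 5). For strongly log-concave, smooth targets with known mode, this gives an exact-density flow of polynomial length on $\mathbb R^d$ itself (Corollary 6).
3. We prove a worst-case lower bound for all normalized variational methods with any finite training budget. For long paths it matches the untrained flow, including the constant (Theorem 8).

## 2 Background

All state spaces are standard Borel and all maps are measurable. Densities are taken with respect to a $\sigma$-finite measure $m$ on a space $\mathcal S$. We write $fq$ for the pushforward of $q$ by $f$, and $q_0$ for a reference distribution that can be sampled and evaluated. Norms and inner products without subscripts are those of $L^2(m)$.

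We measure accuracy by the Hellinger affinity $\mathcal A(q,\pi)=\int\sqrt{q\pi}\,dm$, which satisfies

$$
1-\mathcal A\le \mathrm{TV}(q,\pi)\le\sqrt{1-\mathcal A^2},
\qquad \mathrm{KL}(q\|\pi)\ge-2\log\mathcal A. \tag{1}
$$

### 2.1 MixFlows

Each of the four flows in [6] has the form $\bar q=\sum_{n=1}^N w_nf_nq_0$, where $w$ is a probability vector and the $f_n$ are $\pi$-preserving bijections. Neal noted that such mixtures need initial overlap with the target [4]. The following inequality quantifies this.

**Proposition 1.** *Every such mixture satisfies $\mathcal A(\bar q,\pi)\le\sqrt N\,\mathcal A(q_0,\pi)$.*

For example, let $\pi=p^{\otimes d}$ for a non-Gaussian density $p$. The supremum $c$ of the affinities between $p$ and Gaussians is less than one, since the Gaussian family is closed in total variation. For any mean-field Gaussian reference, $\mathrm{TV}(\bar q,\pi)\le1/2$ therefore requires $N\ge c^{-2d}/4$. Adding auxiliary variables cannot increase the initial affinity, so the bound also applies to the joint densities computed in [6].

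### 2.2 Involutive MCMC

An involutive kernel [18, 19] targeting $\gamma$ on $\mathcal X$ draws an auxiliary variable $w$ and applies an involution $g$ to $z=(x,w)$. As in [6], we assume that conditional distribution functions transform $w$ invertibly into a uniform variable. We work in those coordinates, so $w\in[0,1)^{d_w}$.

Let $J$ be the Radon–Nikodym derivative of the pushforward of the base measure by $g$. We assume $0<J<\infty$ and choose a version with $J(z)J(gz)=1$. Writing $\gamma(z)=\gamma(x)$, the proposal is accepted with probability $\min\{1,r(z)\}$, where

$$
r(z)=\frac{\gamma(gz)J(z)}{\gamma(z)}.
$$

Examples include random-walk Metropolis–Hastings (RWMH), the Metropolis-adjusted Langevin algorithm and Hamiltonian Monte Carlo.

### 2.3 Iterated random functions along a path

An *annealing problem* consists of unnormalized densities $(\gamma_\beta)_{0\le\beta\le1}$, with $\gamma_0=q_0$ and $\gamma_1=\gamma$, and random maps $f_{\beta,\theta}$, where $\theta\sim\mu$. Let $\pi_\beta$ be the normalization of $\gamma_\beta$, and put

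$$
\psi_\beta=\sqrt{\pi_\beta},\qquad \mathcal S_\beta=\{\gamma_\beta>0\}.
$$

**Assumption A.** (i) The curve $\beta\mapsto\psi_\beta$ is absolutely continuous in $L^2(m)$. (ii) Each $f_{\beta,\theta}$ is a $\pi_\beta$-preserving bijection that fixes every point outside $\mathcal S_\beta$.

The Fisher–Rao *speed* of the path is $2\|\dot\psi_\beta\|$. For smooth paths it is the standard deviation of $\partial_\beta\log\gamma_\beta$ under $\pi_\beta$. Its integral is the Fisher–Rao length.

The induced Markov operator is $P_\beta\varphi=\mathbb E[\varphi\circ f_{\beta,\theta}]$. Its *contraction coefficient* is its norm on the mean-zero functions in $L^2(\pi_\beta)$.

For $\Lambda>0$ and $\tau\ge1$, let $\mathcal P(\Lambda,\tau)$ be the class of problems satisfying Assumption A whose speed is at most $\Lambda$ almost everywhere and whose contraction coefficients are all at most

$$
\rho=\frac{\tau-1}{\tau+1}.
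$$

Thus $\tau$ bounds the integrated autocorrelation time of every square-integrable function. Reversibility is not required.

## 3 Annealed IRF flows

### 3.1 Layers from involutive MCMC

We use a symmetric version of the maps in [4–6]. Add an acceptance variable $u\in[0,1)$, so that the state is $s=(z,u)=(x,w,u)$. Extend all densities to be constant in $(w,u)$.

Let $g_\beta,J_\beta,r_\beta$ describe an involutive kernel for $\gamma_\beta$. On $\mathcal S_\beta$, define

$$
\Gamma_\beta(z,u)=
\begin{cases}
(g_\beta z,\ u/r_\beta(z)),&u<r_\beta(z),\\
(z,u),&\text{otherwise}.
\end{cases} \tag{2}
$$

Let $S_\vartheta$ add $\vartheta$ to $(w,u)$ modulo one. For a pair $\theta=(\vartheta,\vartheta')$ of independent uniform shifts, set

$$
f_{\beta,\theta}=S_{\vartheta'}\circ\Gamma_\beta\circ S_\vartheta \tag{3}
$$

on $\mathcal S_\beta$, and let $f_{\beta,\theta}$ be the identity elsewhere.

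**Proposition 2.** *The maps (3) satisfy Assumption A(ii), with inverse $S_{-\vartheta}\circ\Gamma_\beta\circ S_{-\vartheta'}$ on $\mathcal S_\beta$. The operator $P_\beta$ is self-adjoint and has the same contraction coefficient as the MCMC kernel on $\mathcal X$.*

### 3.2 The flow and its density

Consider any problem satisfying Assumption A. Put $\beta_t=t/T$, draw $\theta_1,\ldots,\theta_T$ independently from $\mu$, and freeze them. The **annealed IRF flow** is

$$
q_T=F_Tq_0,\qquad F_T=f_{\beta_T,\theta_T}\circ\cdots\circ f_{\beta_1,\theta_1}.
$$

Sampling takes $T$ forward maps, and density evaluation takes $T$ inverse maps. Expectations of its error are over the frozen stream.

Our analysis follows square roots of densities, as in quantum annealing [20]. Define an operator on $L^2(m)$ by

$$
H_\beta\xi=\psi_\beta P_\beta^*(\xi/\psi_\beta)\ \text{ on }\mathcal S_\beta,
\qquad H_\beta\xi=0\ \text{ elsewhere}.
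$$

Here $P_\beta^*\varphi=\mathbb E[\varphi\circ f_{\beta,\theta}^{-1}]$ is the $L^2(\pi_\beta)$ adjoint. The operator $H_\beta$ is an order-preserving contraction with $H_\beta\psi_\beta=H_\beta^*\psi_\beta=\psi_\beta$. Its norm on $\psi_\beta^\perp$ is the contraction coefficient of $P_\beta$.

**Proposition 3.** *Under Assumption A, set $s_T=s$ and $s_{t-1}=f_{\beta_t,\theta_t}^{-1}(s_t)$. For every frozen stream, the density of the flow is*

$$
q_T(s)=q_0(s_0)\prod_{t=1}^T\frac{\gamma_{\beta_t}(s_t)}{\gamma_{\beta_t}(s_{t-1})}, \tag{4}
$$

*where $0/0=1$. Moreover,*

$$
\mathbb E\mathcal A(q_T,\pi)\ge\langle\psi_1,H_{\beta_T}\cdots H_{\beta_1}\psi_0\rangle. \tag{5}
$$

When the densities are positive, (4) rearranges to

$$
\frac{\gamma(s_T)}{q_T(s_T)}=\prod_{t=1}^T\frac{\gamma_{\beta_t}(s_{t-1})}{\gamma_{\beta_{t-1}}(s_{t-1})}. \tag{6}
$$

The right side is the AIS weight $\widehat Z$. Freezing the stream makes it an exact density ratio on a fixed space, computable at any point. Since $\mathbb E|\widehat Z/Z-1|=2\,\mathbb E\mathrm{TV}(q_T,\pi)$, the next section also gives guarantees for single-particle AIS.

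## 4 Convergence of annealed IRF flows

All proofs appear in the appendices.

### 4.1 Asymptotic exactness

The first result requires no spectral gap, drift condition or aperiodicity.

**Theorem 4.** *Use the layers (3). Suppose that Assumption A(i) holds, that $\mathcal S_\beta=\mathcal S_1$ for $\beta>0$, and that $\gamma_\beta(x)$ is continuous in $\beta\in(0,1)$ for every $x$. Assume one of the following.*

*(a) The involution does not depend on $\beta$, and the MCMC kernel at $\beta=1$ is $\pi$-irreducible.*

*(b) The space is $\mathcal X=\mathbb R^d$ with Lebesgue measure, $\gamma_\beta(x)$ is positive and jointly continuous, $g_\beta(z)$ and $J_\beta(z)$ are continuous in $\beta$, and each MCMC kernel is $\pi_\beta$-irreducible.*

*Then $\mathbb E\mathrm{TV}(q_T,\pi)\to0$ as $T\to\infty$.*

A suitable path exists under the hypothesis $q_0\ll\pi$ used in [6]: take $\gamma_\beta=((1-\beta)\sqrt{q_0}+\beta\sqrt\gamma)^2$. The geometric path $q_0^{1-\beta}\gamma^\beta$ qualifies when the supports agree and $\mathrm{KL}(q_0\|\pi)+\mathrm{KL}(\pi\|q_0)<\infty$, because this sum is the integral of its squared speed.

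The proof adapts Bornemann's weak-convergence approach [21] to adiabatic theorems without a gap; see also [22, 23].

### 4.2 A finite-length guarantee

**Theorem 5.** *For every problem in $\mathcal P(\Lambda,\tau)$ and every integer $T>\tau\Lambda/2$,*

$$
\mathbb E\mathcal A(q_T,\pi)\ge
\exp\left(-\frac{\tau\Lambda^2}{8\sqrt{T^2-\tau^2\Lambda^2/4}}\right).
$$

*In particular, $\mathbb E\mathrm{TV}(q_T,\pi)\le\Lambda\sqrt{\tau/(3T)}$ when $T\ge\tau\Lambda$.*

The constant $1/8$ is the one suggested by a lognormal weight with log-variance $\tau\Lambda^2/T$, in agreement with [11, 12]. Theorem 5 holds at finite $T$ without a warm start, higher moments, or continuity of the kernels in $\beta$.

### 4.3 Log-concave targets without auxiliary variables

On $\mathbb R^d$, the position of a point within a small grid cell can serve as its acceptance variable. This yields a density for the original variable alone.

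**Corollary 6.** *Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $1$-strongly convex, $\kappa$-smooth and minimized at the origin, with $\kappa\ge3$. For $\varepsilon\in(0,1)$, there is an explicit untrained random bijection $F$ of $\mathbb R^d$ such that $q=F\mathcal N(0,I/\kappa)$ satisfies $\mathbb E\mathrm{TV}(q,\pi)\le\varepsilon$. Drawing from $q$, or evaluating its Lebesgue density exactly, takes*

$$
O(\kappa d^2\log^2\kappa/\varepsilon^2)
$$

*evaluations of $U$, with an absolute implied constant.*

For products of a fixed non-Gaussian density in this class, the cost is quadratic in $d$, while MixFlows with a mean-field Gaussian reference need exponentially many components. The same $d^2$ scaling appears in the asymptotic variance of RWMH-based AIS [12].

## 5 Optimality among trained variational methods

### 5.1 The query model

The space $(\mathcal S,m)$, the reference $q_0$ and the law $\mu$ are public. A *query* submits $(\beta,\theta,s)$ and a sign. It returns $s'=f_{\beta,\theta}^{\pm1}(s)$ together with the entire functions $b\mapsto\gamma_b(s)$ and $b\mapsto\gamma_b(s')$. Queries may be adaptive and made at arbitrary points. All other computation is free.

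**Definition 7.** A *variational method of cost $T$* on $\mathcal P(\Lambda,\tau)$ consists of two randomized algorithms.

- The *trainer* makes at most $Q$ queries and returns a parameter $\lambda$ of any size. The finite budget $Q$ may depend arbitrarily on the public data and on $\Lambda,\tau,T$.
- The *evaluator* receives $\lambda$ and $s$, makes at most $T$ further queries, and returns $\widehat q_\lambda(s)\in[0,\infty)$.

On every problem in the class, we require almost surely that

$$
\int\mathbb E[\widehat q_\lambda(s)\mid\lambda]\,m(ds)\le1. \tag{7}
$$

The *accuracy* is $\mathbb E\int\sqrt{\widehat q_\lambda\pi}\,dm$. Let $\mathcal A^\star(\Lambda,\tau,T)$ be the supremum, over methods, of the worst-case accuracy on $\mathcal P(\Lambda,\tau)$.

Every variational family satisfies (7), since each parameter value specifies a probability density. Randomized evaluators also cover extended-space approximations. Given a joint density $q(s,\xi)$ and a backward kernel $R$, draw $\xi\sim R(\cdot\mid s)$ and return $q(s,\xi)/R(\xi\mid s)$. The accuracy is then the affinity on the extended space.

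The annealed IRF flow is a method of cost $T$ with $Q=0$. Its parameter is the frozen stream.

### 5.2 The minimax accuracy

**Theorem 8.** *Let $\Lambda>6$, $\tau>1$, and let $T\ge\tau\Lambda$ be an integer. Then*

$$
\frac{\tau(\Lambda-6)^2}{8(T+\tau)}
\ \le\ -\log\mathcal A^\star(\Lambda,\tau,T)\ \le\
\frac{\tau\Lambda^2}{8\sqrt{T^2-\tau^2\Lambda^2/4}}.
$$

*The untrained annealed IRF flow achieves the right-hand bound.*

The ratio of the two bounds tends to one, uniformly in $\tau$, when $\Lambda\to\infty$ and $T/(\tau\Lambda)\to\infty$. Since $\mathcal A^\star$ is nondecreasing in $T$, the least cost of guaranteeing a fixed accuracy $a\in(0,1)$ is

$$
(1+o(1))\,\frac{\tau\Lambda^2}{8\log(1/a)}\qquad(\Lambda\to\infty).
$$

By (1), the same scale governs total variation as $\Lambda\to\infty$. If $T/(\tau\Lambda^2)\to0$, every exact-density method has worst-case expected TV error tending to one. If $T/(\tau\Lambda^2)\to\infty$, the error of the annealed flow tends to zero.

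For the lower bound, we construct two random problems whose normalizing constants differ by a factor of about $e^{h\Lambda}$. Each query multiplies the second moment of their likelihood ratio by only about $e^{h^2/\tau}$. Training can identify the problem with high confidence, but (7) must hold on both problems after any training outcome. A change of measure therefore removes the training queries from the bound, leaving approximately

$$
\mathcal A^2\le\exp(-h\Lambda+h^2T/\tau).
$$

Optimizing $h$ gives the theorem. This step is in the spirit of the Chapman–Robbins inequality [24]. The problems are hidden in random graphs, as in lower bounds for property testing [25].

### 5.3 Discussion

**Scope of the lower bound.** Theorem 8 is a worst-case statement, and its hard problems depend on the method and its training budget. Training can still help on structured targets, and we do not claim that Corollary 6 is optimal for log-concave targets. Almost-sure normalization is essential. Without it, a trainer could return $\gamma/\widehat Z$, which in general is not a probability density.

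**Requirements of annealing.** The quantitative guarantee needs mixing along the whole path, and $\tau$ can be large near a phase transition. The parametrization of the path is part of the input. The speed bound equals the length at constant speed, but finding that parametrization may require a pilot run.

**Other limitations.** We give no upper bound on the KL divergence. The layers are discontinuous, and we do not analyze floating-point error.

## 6 Conclusion

Annealing the invertible MCMC maps of [6] gives a single flow whose cost is controlled by path speed and spectral gap. In the query model, and for long paths, no finite training budget improves its worst-case cost at first order. A natural next question is which structural assumptions on the target allow training to beat this benchmark.

## References

[1] D. Blei, A. Kucukelbir and J. McAuliffe. Variational inference: a review for statisticians. *JASA*, 2017.

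[2] G. Papamakarios, E. Nalisnick, D. Rezende, S. Mohamed and B. Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. *JMLR*, 2021.

[3] Z. Xu, N. Chen and T. Campbell. MixFlows: principled variational inference via mixed flows. arXiv:2205.07475.

[4] R. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

[5] I. Murray and L. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

[6] Z. Xu and T. Campbell. Asymptotically exact variational flows via involutive MCMC kernels. *NeurIPS*, 2025. arXiv:2506.02162.

[7] R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

[8] C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 1997.

[9] R. Neal. Hamiltonian importance sampling. Talk at the Banff International Research Station, 2005.

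[10] D. Sivak and G. Crooks. Thermodynamic metrics and optimal paths. *Physical Review Letters*, 2012.

[11] A. Beskos, D. Crisan and A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. *Annals of Applied Probability*, 2014.

[12] A. R. Patel, T. Campbell and A. Bouchard-Côté. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

[13] W. Guo, M. Tao and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. *ICLR*, 2026.

[14] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.

[15] V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. *COLT*, 2018.

[16] R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.

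[17] H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

[18] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 1998.

[19] K. Neklyudov, M. Welling, E. Egorov and D. Vetrov. Involutive MCMC: a unifying framework. *ICML*, 2020.

[20] R. Somma, S. Boixo, H. Barnum and E. Knill. Quantum simulations of classical annealing processes. *Physical Review Letters*, 2008.

[21] F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Springer, 1998.

[22] J. Avron and A. Elgart. Adiabatic theorem without a gap condition. *Communications in Mathematical Physics*, 1999.

[23] J. Avron, M. Fraas, G. Graf and P. Grech. Adiabatic theorems for generators of contracting evolutions. *Communications in Mathematical Physics*, 2012.

[24] D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.

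[25] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

[26] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 2024. arXiv:2211.08959.

## A Proofs for Sections 2–4

### A.1 Proof of Proposition 1

Affinity is invariant under bijections, so $\mathcal A(f_nq_0,\pi)=\mathcal A(f_nq_0,f_n\pi)=\mathcal A(q_0,\pi)$. Subadditivity of the square root and Cauchy–Schwarz give

$$
\mathcal A(\bar q,\pi)\le\sum_n\sqrt{w_n}\,\mathcal A(q_0,\pi)\le\sqrt N\,\mathcal A(q_0,\pi).\qquad\square
$$

### A.2 Proof of Proposition 2

Omit $\beta$. If $u<r(z)$, then $u/r(z)<1$ and $u/r(z)<1/r(z)=r(gz)$. Thus $\Gamma$ maps the acceptance region to itself and is an involution.

Change coordinates to $(z,v)$, where $v=u\gamma(z)$. The unnormalized target becomes the base measure times Lebesgue measure, restricted to $0\le v<\gamma(z)$. On the acceptance region, $\Gamma$ becomes $(z,v)\mapsto(gz,v/J(z))$, which preserves this product measure. The shifts also preserve the target.

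Let $\Pi$ average over $(w,u)$. Then $P\varphi=\Pi[(\Pi\varphi)\circ\Gamma]$. This operator is self-adjoint. It equals the MCMC operator on functions of $x$ and vanishes on their orthogonal complement. $\square$

### A.3 Proof of Proposition 3

Let $q^{(t)}$ be the density after $t$ layers, and write $f=f_{\beta_t,\theta_t}$. Measure preservation gives

$$
\frac{q^{(t)}}{\pi_{\beta_t}}=\frac{q^{(t-1)}}{\pi_{\beta_t}}\circ f^{-1}\quad\text{on }\mathcal S_{\beta_t}.
$$

Outside this set, $q^{(t)}=q^{(t-1)}$. Iteration proves (4).

Take square roots in the displayed identity and average. Since $\theta_t$ is independent of $q^{(t-1)}$,

$$
\mathbb E\sqrt{q^{(t)}}\ge H_{\beta_t}\,\mathbb E\sqrt{q^{(t-1)}}.
$$

There is equality on $\mathcal S_{\beta_t}$, and the right side vanishes elsewhere. The operators preserve order, so iterating and pairing with $\psi_1$ proves (5). $\square$

The next two proofs use the notation

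$$
\phi_0=\psi_0,\qquad \phi_t=H_{\beta_t}\phi_{t-1},\qquad
a_t=\langle\psi_{\beta_t},\phi_t\rangle.
$$

We have $\|\phi_t\|\le1$, $a_0=1$, and

$$
a_t=\langle\psi_{\beta_t},\phi_{t-1}\rangle,\qquad
\mathbb E\mathcal A(q_T,\pi)\ge a_T,\qquad
\mathbb E\mathrm{TV}(q_T,\pi)\le\sqrt{1-a_T^2}. \tag{8}
$$

The last inequality follows from (1), Jensen's inequality and $a_T\ge0$.

### A.4 Proof of Theorem 4

**Continuity.** The operator $O_\beta\xi=\sqrt{J_\beta}\,\xi\circ g_\beta$ is unitary. Integrating (2) over $u$ gives, on the common support,

$$
H_\beta=\Pi\left[\min\{r_\beta^{1/2},r_\beta^{-1/2}\}\,O_\beta+(1-r_\beta)_+\right]\Pi,
$$

where the first multiplier is zero when $r_\beta=0$. Both multipliers are bounded by one and pointwise continuous in $\beta\in(0,1)$.

In case (a), $O_\beta$ is constant. In case (b), take $\xi$ continuous and compactly supported. Then $O_\beta\xi$ is pointwise continuous in $\beta$ and has constant norm, so it is continuous in $L^2$. Density extends this to all $\xi$. In both cases $H_\beta$ is self-adjoint and strongly continuous on $(0,1)$.

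**Fixed vectors.** If $P_\beta\varphi=\varphi$, then $\varphi$ depends only on $x$, and its Dirichlet form vanishes:

$$
\int(\varphi(g_\beta z)-\varphi(z))^2\min\{1,r_\beta(z)\}\,\pi_\beta(dz)=0.
$$

Thus $\varphi(g_\beta z)=\varphi(z)$ for almost every $z$ such that both points lie in the support. Indicators of level sets of $\varphi$ have the same property. They are therefore invariant under $P_1$ in case (a), and under $P_\beta$ in case (b). Irreducibility forces each level set to be null or conull. Hence the fixed vectors of $H_\beta$ are the multiples of $\psi_\beta$.

**The limit.** For $\beta\in(\beta_{t-1},\beta_t]$, put $\Phi_T(\beta)=\phi_{t-1}$ and $b_T(\beta)=\beta_t$. Telescoping (8) gives

$$
a_T-1=\int_0^1\langle\dot\psi_\beta,\Phi_T(\beta)\rangle\,d\beta. \tag{9}
$$

Every subsequence of $(\Phi_T)$ has a further subsequence converging weakly in $L^2([0,1];L^2(m))$, say to $\Phi$. Since $\|\Phi_T(\beta)\|\le1$, truncation extends this convergence to test functions in $L^1([0,1];L^2(m))$.

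For $\xi\in L^2(m)$ and $\chi\in C_c^1(0,1)$, summation by parts yields

$$
\int_0^1\chi(b_T)\langle(H_{b_T}-I)\xi,\Phi_T\rangle\,d\beta
=\frac1T\sum_{t=1}^T\chi(\beta_t)\langle\xi,\phi_t-\phi_{t-1}\rangle
=O(1/T).
$$

Strong continuity lets us pass to the limit:

$$
\int_0^1\chi(\beta)\langle(H_\beta-I)\xi,\Phi(\beta)\rangle\,d\beta=0.
$$

Using a countable dense set of vectors $\xi$, we obtain $H_\beta\Phi(\beta)=\Phi(\beta)$ almost everywhere. Hence $\Phi(\beta)$ is a multiple of $\psi_\beta$.

Finally, $\langle\dot\psi_\beta,\psi_\beta\rangle=0$ because $\|\psi_\beta\|=1$. The integral in (9) tends to zero along the further subsequence. Therefore $a_T\to1$, and (8) completes the proof. $\square$

### A.5 Proof of Theorem 5

Let $\alpha=\Lambda/(2T)$, so $\tau\alpha<1$. The speed bound implies that the angle between $\psi_{\beta_{t-1}}$ and $\psi_{\beta_t}$ is at most $\alpha$. Define

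$$
\zeta=\arcsin(\tau\sin\alpha),\qquad \omega=(\zeta-\alpha)/2.
$$

Then $0\le\omega<\omega+\alpha\le\zeta$, and $\zeta$ is acute. By the product-to-sum formulas, the identity $\sin(2\omega+\alpha)=\tau\sin\alpha$ is equivalent to

$$
\tan\omega=\rho\tan(\omega+\alpha).
$$

We claim that $\phi_t\ne0$ and that its angle $\omega_t$ with $\psi_{\beta_t}$ is at most $\omega$. This holds at $t=0$. If it holds at $t-1$, the angle between $\phi_{t-1}$ and $\psi_{\beta_t}$ is at most $\omega_{t-1}+\alpha$. The operator $H_{\beta_t}$ preserves the parallel component and contracts the orthogonal component by at least the factor $\rho$. Hence $\tan\omega_t\le\rho\tan(\omega+\alpha)=\tan\omega$, proving the claim.

It follows from (8) that

$$
\frac{a_t}{a_{t-1}}
\ge\frac{\cos(\omega_{t-1}+\alpha)}{\cos\omega_{t-1}}
\ge\frac{\cos(\omega+\alpha)}{\cos\omega}.
$$

Convexity gives $\tan v\le v\tan\zeta/\zeta$ on $[0,\zeta]$. Therefore

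$$
-\log a_T\le T\int_\omega^{\omega+\alpha}\tan v\,dv
\le\frac{T\alpha}{2}\tan\zeta
\le\frac{T\tau\alpha^2}{2\sqrt{1-\tau^2\alpha^2}}.
$$

This is the first assertion. If $T\ge\tau\Lambda$, then $1-a_T^2\le-2\log a_T\le\tau\Lambda^2/(3T)$, which gives the second. $\square$

### A.6 Proof of Corollary 6

Subtracting a constant from $U$ does not affect the flow, so assume $U(0)=0$. Let $q_0=\mathcal N(0,I/\kappa)$ and set

$$
V(x)=\frac\kappa2|x|^2-U(x),\qquad
b(\beta)=\frac{\kappa-\kappa^{1-\beta}}{\kappa-1},\qquad
\gamma_\beta=q_0e^{b(\beta)V}.
$$

The potential of $\pi_\beta$ is $\kappa$-smooth and minimized at zero. It is $c_\beta$-strongly convex, where $c_\beta=\kappa^{1-\beta}$.

**Speed.** Integration by parts gives $\mathbb E_{\pi_\beta}|x|^2\le d/c_\beta$. Also, $|\nabla V(x)|\le(\kappa-1)|x|$. The Poincaré inequality for strongly log-concave measures yields

$$
\mathrm{Var}_{\pi_\beta}V\le c_\beta^{-1}\mathbb E_{\pi_\beta}|\nabla V|^2\le(\kappa-1)^2d/c_\beta^2.
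$$

Since $b'(\beta)=c_\beta\log\kappa/(\kappa-1)$, the speed is at most $\sqrt d\log\kappa$.

**Gap.** We use the following case of [26, Theorem 1], whose lower bound does not require second derivatives. For a $1$-strongly convex, $\kappa$-smooth potential, RWMH with increments $\mathcal N(0,I/(2\kappa d))$ has contraction coefficient at most $1-3\cdot10^{-5}/(\kappa d)$.

Thus $\tau=O(\kappa d)$. By Theorem 5, some $T=O(\kappa d^2\log^2\kappa/\varepsilon^2)$ makes the augmented flow satisfy

$$
1-(\mathbb E\mathcal A(q_T,\pi))^2\le\varepsilon^2/4 \tag{10}
$$

for every admissible $U$.

**Removing the auxiliary variables.** For $\delta>0$, write $x=\delta(i+u)$ with $i\in\mathbb Z^d$ and $u\in[0,1)^d$. Put $\gamma_\beta^\delta(x)=\gamma_\beta(\delta i)$, with normalization $\pi_\beta^\delta$.

For each layer, freeze a Gaussian increment $\xi$, a fair bit $o$, and a uniform shift. Let $v$ be the lattice vector nearest to $\xi/\delta$, and define

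$$
g(i)=i+(-1)^{o+\lfloor\langle i,v\rangle/|v|^2\rfloor}v,
$$

with $g$ the identity if $v=0$. Adding or subtracting $v$ changes the parity in the exponent, so $g$ is an involution.

The layer shifts $u_1$ modulo one and then applies (2), with $J=1$ and acceptance variable $u_1$. It is a $\pi_\beta^\delta$-preserving bijection of $\mathbb R^d$. Averaged over the frozen variables, it moves $\delta i$ by RWMH with rounded Gaussian increments.

Let $F^\delta$ be the composition of the $T$ layers. Formula (4), with $\gamma^\delta$ in the product, gives the exact density of $F^\delta q_0$. Either direction uses at most $T+1$ evaluations of $U$.

**Choice of $\delta$.** The admissible potentials form a compact set under locally uniform convergence. Consider $U_n\to U$ in this set and $\delta_n\to0$. Gaussian domination shows that the densities $\pi_\beta^{\delta_n}$ built from $U_n$ converge to $\pi_\beta$ locally uniformly and in $L^1$.

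Start the lattice chains from $\pi_0^{\delta_n}$ and the continuous chain from $q_0$. Couple them with almost surely convergent initial states, common Gaussian increments, and common acceptance uniforms. Ties in the limiting acceptance tests have probability zero, so all $T$ states converge almost surely.

By (6), the expected affinity of each flow to its own target is the expectation of

$$
\prod_{t=1}^T\sqrt{\pi_{\beta_t}(s_{t-1})/\pi_{\beta_{t-1}}(s_{t-1})},
$$

computed with its own path and chain. Fatou's lemma, (1) and (10) imply

$$
\limsup_n\mathbb E\mathrm{TV}(F^{\delta_n}\pi_0^{\delta_n},\pi_1^{\delta_n})\le\varepsilon/2.
$$

Replacing the two endpoint densities by $q_0$ and the target of $U_n$ changes this error by $o(1)$. By compactness, one $\delta=\delta(d,\kappa,\varepsilon)$ therefore gives error at most $\varepsilon$ for every admissible $U$. The evaluation count does not depend on $\delta$. $\square$

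## B Proof of Theorem 8

The right-hand bound follows from Proposition 3 and Theorem 5. For the left-hand bound, we first reduce the problem to a comparison of finite Markov chains and then choose the chains.

### B.1 Reduction to finite chains

A *marked pair* consists of the following data on a finite set $\mathcal Y$ of marks:

- positive probability vectors $\nu^0,\nu^1$;
- weights $G_\beta:\mathcal Y\to[0,\infty)$, never identically zero, with $G_0=1$ and each $\sqrt{G_\beta(y)}$ continuous and piecewise $C^1$ in $\beta$;
- nonnegative matrices $K_\beta^0,K_\beta^1$ on $\mathcal Y_\beta=\{G_\beta>0\}$, measurable in $\beta$.

For $j\in\{0,1\}$, put

$$
\pi_\beta^j\propto\nu^jG_\beta,\qquad
Z^j=\sum_y\nu^j(y)G_1(y),\qquad
K_\beta^j(y,\partial)=1-\sum_{y'\in\mathcal Y_\beta}K_\beta^j(y,y').
$$

The symbol $\partial$ represents holding in place. The pair is *admissible* if there are $\Lambda'<\Lambda$, $\rho'<\rho$ and $c>0$ such that, throughout the path and for both $j$:

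**(M1)** $\pi_\beta^j(y)K_\beta^j(y,y')$ is symmetric, and $c\le K_\beta^j(y,\partial)\le\rho'$.

**(M2)** The speed of $\pi^j_\beta$ is at most $\Lambda'$, and $K_\beta^j+\mathrm{diag}\,K_\beta^j(\cdot,\partial)$ has contraction coefficient at most $\rho'$.

**(M3)** $cK_\beta^0\le K_\beta^1$ entrywise.

For probability vectors, write $D(p,p')=\sum_y p(y)^2/p'(y)\ge1$, omitting terms where both vanish. Regard each row of $K_\beta^j$ as a probability vector on $\mathcal Y_\beta\cup\{\partial\}$, and set

$$
B=D(\nu^0,\nu^1)\,\sup_{\beta,y}D\big(K_\beta^0(y,\cdot),K_\beta^1(y,\cdot)\big).
$$

**Lemma 9.** *Every admissible marked pair satisfies*

$$
\mathcal A^\star(\Lambda,\tau,T)^2\le\frac{Z^0}{Z^1}\,D(\pi_1^0,\pi_1^1)\,B^T.
$$

*Proof.* The public data are $\mathcal S=[0,1)$ with Lebesgue measure, $q_0=1$, and $\mu$ uniform on $[0,1)^2$. Fix a method, and hence its training budget $Q$. For each $j$ we build a random problem of size $n$, and then let $n\to\infty$. All error terms are uniform in $\beta$, but may depend on $Q$, $T$ and the marked pair.

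**Step 1: the random problems.** Divide $\mathcal S$ into $n$ equal intervals. Write a point as $(i,u)$, where $i$ is the *label* of its interval and $u\in[0,1)$ is its relative position.

Choose integers $n_y^j=n\nu^j(y)+O(1)$ summing to $n$. Assign marks $y_1,\ldots,y_n$ uniformly at random with these counts, and set

$$
\gamma_\beta(i,u)=G_\beta(y_i).
$$

The target's normalizing constant $Z_n^j$ is deterministic and tends to $Z^j$.

For $y,y'\in\mathcal Y_\beta$, define

$$
\eta_\beta=\frac{\min_{y\in\mathcal Y_\beta}G_\beta(y)}{n^2},\qquad
C_\beta(y)=\left\lfloor\frac{G_\beta(y)}{\eta_\beta}\right\rfloor,\qquad
E_\beta^j(y,y')=\left\lfloor\frac{G_\beta(y)K_\beta^j(y,y')}{n\nu^j(y')\eta_\beta}\right\rfloor.
$$

Set $C_\beta$ and $E_\beta^j$ to zero for other marks. By (M1), $E_\beta^j$ is symmetric. Moreover,

$$
\widetilde K_\beta^j(y,y'):=\frac{n_{y'}^jE_\beta^j(y,y')\eta_\beta}{G_\beta(y)}
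=K_\beta^j(y,y')+O(1/n). \tag{11}
$$

Join each pair of distinct labels $i,i'$ by $E_\beta^j(y_i,y_{i'})$ parallel edges. The *ports* of a label $i$ of positive weight are the first $C_\beta(y_i)$ consecutive half-open $u$-intervals of length $\eta_\beta/G_\beta(y_i)$. By (M1) and (11), each such label has more ports than incident edges when $n$ is large.

Call the integer array $(C_\beta,E_\beta^0,E_\beta^1)$ the *type* of $\beta$. There are countably many types. Independently for each type and label, assign the incident edges to distinct ports uniformly at random. Values of $\beta$ with the same type share these assignments. Neither the types nor the port geometry depends on $j$.

Let $g_\beta$ exchange the two ports of each edge by increasing affine maps and fix all other points. Every port has $\gamma_\beta$-mass $\eta_\beta/n$, so $g_\beta$ is a measure-preserving involution. On labels of positive weight, set

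$$
f_{\beta,(\vartheta,\vartheta')}=S_{\vartheta'}\circ g_\beta\circ S_\vartheta,
$$

where the shifts act on $u$. Use the identity on other labels.

**Step 2: membership in the class.** For mark proportions $\nu$, the squared speed is

$$
4\min_{b\in\mathbb R}
\frac{\sum_y\nu(y)\big(\partial_\beta\sqrt{G_\beta(y)}-b\sqrt{G_\beta(y)}\big)^2}{\sum_y\nu(y)G_\beta(y)}.
$$

Replacing $\nu^j(y)$ by $n_y^j/n$ multiplies this by at most $1+o(1)$. The speed is therefore at most $\Lambda$ for large $n$.

Put $\widetilde K_\beta^j(y,\partial)=1-\sum_{y'}\widetilde K_\beta^j(y,y')$. The induced Markov operator splits over three orthogonal subspaces:

- It vanishes on functions with zero average on every label.
- On functions of the label that sum to zero within each mark, it multiplies by $\widetilde K_\beta^j(y,\partial)$.
- On functions of the mark, it acts by $\widetilde K_\beta^j+\mathrm{diag}\,\widetilde K_\beta^j(\cdot,\partial)$.

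A reversible stochastic matrix $A$ is similar to the symmetric matrix with entries $\sqrt{A(y,y')A(y',y)}$. Its contraction coefficient is the second-largest singular value of that matrix. By (11), (M1) and (M2), the coefficient of the full operator is at most $\rho'+o(1)$.

Thus, for large $n$, every realization of either random problem belongs to $\mathcal P(\Lambda,\tau)$.

**Step 3: the transcript.** Run the trainer, draw $X$ from the target, and run the evaluator at $X$. Each query can be answered from at most two observations: the mark of its input label and the content of one port. A port is identified by its type, label and number. Its content is either “empty” or the label, port number and mark at the other end. The rule converting these observations into answers does not depend on $j$.

The *transcript* records the algorithms' random seeds, the point $X$ and its mark, and all observations. A label or port is *seen* once it appears in the transcript. Observations of seen marks and ports are determined by the past. Let $\mathbb P^j$ be the law of the transcript.

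Define an ideal law $\mathbb Q^j$ by generating new observations as follows.

1. An unseen input label receives a mark drawn from $\nu^j$.
2. The point $X$ has a uniform unseen label, a uniform relative position, and a mark drawn from $\pi_1^j$.
3. When an unseen port at mark $y$ is queried at $\beta$, draw $y'\sim K_\beta^j(y,\cdot)$. If $y'=\partial$, the port is empty. Otherwise it leads to a uniform unseen label with mark $y'$, and to a uniform port of that label.

We claim that

$$
\mathrm{TV}(\mathbb P^j,\mathbb Q^j)=O(1/n). \tag{12}
$$

There are at most $L=2(Q+T)+1$ observations, seen labels and seen ports. Conditional on the past, the law of the real problem is invariant under permutations of unseen labels. Their mark counts differ from $n\nu^j$ by $O(1)$, and the seen labels have target probability $O(1/n)$. This proves rules 1 and 2 up to total variation error $O(1/n)$.

For rule 3, condition further on all marks and on which edges occupy the seen ports. The assignments for different types and labels remain independent. Each is uniform subject to at most $L$ constraints.

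The queried label has at least $n^2$ ports, and only a fraction $O(1/n)$ lead to any particular label. An unseen port thus leads to a seen label with probability $O(1/n)$. By (11), the probabilities that it is empty or leads to an unseen label of a given mark are those in rule 3, up to $O(1/n)$.

At an unseen label, the arrival port is uniform because its assignment is unconstrained. After averaging over the unseen marks, the arrival label is uniform by symmetry. Coupling the at most $L$ observations successively proves (12).

**Step 4: removing the training queries.** Factor the ideal likelihood ratio as

$$
\frac{d\mathbb Q^0}{d\mathbb Q^1}=R_{\rm tr}R_{\rm ev}.
$$

The first factor comes from training, and the second from $X$ and evaluation. Random seeds and uniform choices of labels and ports cancel. By (M1) and (M3), both factors are bounded independently of $n$. Extend $R_{\rm tr}$ by zero to training transcripts that cannot occur under the ideal laws.

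Successive conditioning on the observations gives

$$
\mathbb E_{\mathbb Q^1}R_{\rm tr}=1,\qquad
\mathbb E_{\mathbb Q^1}[R_{\rm tr}R_{\rm ev}^2]\le D(\pi_1^0,\pi_1^1)B^T. \tag{13}
$$

Let $W=\widehat q_\lambda(X)/\gamma_1(X)$, a function of the transcript. Set it to zero on any ideal transcript where the algorithms are undefined. Conditional on a real problem and its training transcript, (7) bounds the mean of $W$ by $1/Z_n^j$. Consequently,

$$
\mathbb E_{\mathbb P^0}W\le\frac1{Z_n^0},\qquad
\mathbb E_{\mathbb P^1}[R_{\rm tr}W]\le\frac{\mathbb E_{\mathbb P^1}R_{\rm tr}}{Z_n^1}=\frac1{Z^1}+o(1). \tag{14}
$$

Fix $b>0$ and put $W_b=\min\{W,b\}$. Apply (12) to bounded functions, followed by Cauchy–Schwarz, (13) and (14):

$$
\begin{aligned}
\mathbb E_{\mathbb P^0}\sqrt{W_b}
&=\mathbb E_{\mathbb Q^1}[R_{\rm tr}R_{\rm ev}\sqrt{W_b}]+o(1)\\
&\le\big(\mathbb E_{\mathbb Q^1}[R_{\rm tr}W_b]\ \mathbb E_{\mathbb Q^1}[R_{\rm tr}R_{\rm ev}^2]\big)^{1/2}+o(1)\\
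&\le\big(D(\pi_1^0,\pi_1^1)B^T/Z^1\big)^{1/2}+o(1).
\end{aligned}
$$

Since $\sqrt W\le\sqrt{W_b}+W/\sqrt b$, truncation costs at most $1/(Z_n^0\sqrt b)$.

The method's accuracy, averaged over the random problem with $j=0$, equals $\mathbb E_{\mathbb P^0}\sqrt{Z_n^0W}$. Its worst-case accuracy is no larger. Letting $n\to\infty$ and then $b\to\infty$ proves the lemma. $\square$

### B.2 A Gaussian marked pair

Fix $M\in(0,\Lambda-6)$, $\rho_0\in(0,\rho)$ and $\epsilon\in(0,\rho-\rho_0)$. Put

$$
\tau_0=\frac{1+\rho_0}{1-\rho_0},\qquad
h=\frac{M\tau_0}{2(T+\tau_0)},\qquad h_0=0,\quad h_1=h.
$$

Since $T\ge\tau\Lambda$, we have $h\le1/2$.

Let $\mathcal G_k=k^{-1}\mathbb Z\cap[-k,k]$ and $\mathcal Y=\{*\}\cup\mathcal G_k$. Write $\varphi(\cdot;a,v)$ for the normal density with mean $a$ and variance $v$, and $\mathcal N_k(a,v)$ for its normalized restriction to the grid.

We repeatedly use the Riemann-sum limit

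$$
k^{-1}\sum_{y\in\mathcal G_k}\varphi(y;a,v)\longrightarrow1. \tag{15}
$$

It is uniform for $v$ in a compact subset of $(0,\infty)$ and $|a|\le\rho_0k+O(1)$. Indeed, the discretization error is $O(1/k)$, and the mean is at distance at least $(1-\rho_0)k-O(1)$ from the ends of the grid. For bounded $a$, fixed polynomial and exponential moments also converge uniformly.

**The paths.** Use the parameter $\ell=(M+6)\beta$. For $0\le\ell\le4$, set

$$
\pi_\beta^j=(1-p)\delta_*+p\,\mathcal N_k(h_j/4,1/4),\qquad p=\sin^2\zeta,
$$

where $\zeta$ increases linearly from $\epsilon$ to a right angle. For $4<\ell\le M+6$, set

$$
\pi_\beta^j=\mathcal N_k(a_j,\sigma^2),\qquad
\sigma=\min\{1,2^{(\ell-6)/2}\},\qquad a_j=(\ell-6)_++h_j\sigma^2.
$$

The initial part of the path makes queries at unseen labels nearly uninformative. The final part translates a unit Gaussian by $M$.

Let $\nu^j=\pi_0^j$ and $G_\beta=\pi_\beta^0/\nu^0$. Then $\pi_\beta^1\propto\nu^1G_\beta$, as required. For $\ell\le4$, this holds because $G_\beta$ is constant on the grid. For $\ell>4$, it holds because $\nu^1(y)/\nu^0(y)$ is proportional to $e^{hy}$ there.

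For $\ell\le4$, the speed with respect to $\ell$ is $2\zeta'<1$. Afterwards it converges uniformly, as $k\to\infty$, to the Gaussian speed

$$
\frac{\sqrt{(a_j')^2+2(\sigma')^2}}{\sigma}.
$$

This is at most $\sqrt3\log(2)/2<1$ on $(4,6)$ and equals one on $(6,M+6)$. The speed with respect to $\beta$ is therefore at most $M+6+o(1)<\Lambda$.

**The kernels.** For $\ell\le4$, take

$$
K_\beta^j(y,y')=(1-\rho_0)\pi_\beta^j(y').
$$

This kernel is reversible. Its holding probability and the contraction coefficient in (M2) both equal $\rho_0$.

For $\ell>4$, take the discretized autoregression

$$
K_\beta^j(y,y')=\frac{1-\epsilon}{k}\,
\varphi\big(y';\ a_j+\rho_0(y-a_j),\ \sigma^2(1-\rho_0^2)\big).
$$

Detailed balance holds exactly, as it does for the continuous autoregression. By (15), the holding probabilities tend uniformly to $\epsilon$.

The symmetrization of the continuous autoregression has a square-integrable Gaussian kernel, with eigenvalues $1,\rho_0,\rho_0^2,\ldots$ and Hermite functions as eigenfunctions. Its step-function approximations on $\mathcal G_k^2$ converge in $L^2(\mathbb R^2)$, uniformly over the bounded parameters $(a_j,\sigma)$. Their singular values therefore converge uniformly. The contraction coefficient in (M2) is at most

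$$
\epsilon+(1-\epsilon)\rho_0+o(1)<\rho.
$$

For each fixed $k$, the ratios $K_\beta^0/K_\beta^1$ are bounded uniformly in $\beta$. Hence the pair is admissible for all sufficiently large $k$.

**Information per query.** We use (15) and the identity

$$
\frac{\varphi(y;a,v)^2}{\varphi(y;a+\Delta,v)}=e^{\Delta^2/v}\varphi(y;a-\Delta,v).
$$

For $\ell\le4$, uniformly in the starting mark and in $\ell$,

$$
D\big(K_\beta^0(y,\cdot),K_\beta^1(y,\cdot)\big)
\longrightarrow1+(1-\rho_0)p(e^{h^2/4}-1)
\le1+\frac{(1-\rho_0)h^2}{2}\le e^{h^2/\tau_0}.
$$

For $\ell>4$, the conditional means differ by $\Delta=(1-\rho_0)h\sigma^2$. The corresponding uniform limit is

$$
\epsilon+(1-\epsilon)e^{h^2\sigma^2/\tau_0}\le e^{h^2/\tau_0}.
$$

The remaining quantities in Lemma 9 satisfy

$$
D(\nu^0,\nu^1)\to1+\sin^2(\epsilon)(e^{h^2/4}-1)\le1+\epsilon,
\qquad D(\pi_1^0,\pi_1^1)\to e^{h^2},
$$

and

$$
Z^0=1,\qquad
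Z^1\to\int e^{hy-h^2/8}\varphi(y;M,1)\,dy=e^{hM+3h^2/8}\ge e^{hM}.
$$

Apply Lemma 9 and let $k\to\infty$. Our choice of $h$ gives

$$
\mathcal A^\star(\Lambda,\tau,T)^2
\le(1+\epsilon)^T\exp\{-hM+h^2(1+T/\tau_0)\}
=(1+\epsilon)^T\exp\left(-\frac{\tau_0M^2}{4(T+\tau_0)}\right).
$$

Finally, let $\epsilon\downarrow0$, $\rho_0\uparrow\rho$ and $M\uparrow\Lambda-6$. This proves the left-hand bound of Theorem 8. $\square$
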